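# OPTIMAL CONCENTRATION OF THE $L_1$-ERROR IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how tightly the error $J_n=\|f_n-f\|$ can be concentrated when the estimate $f_n$ is arbitrary. If $f_n$ is a density and is consistent for all $f$, then for a residual set of densities $f$ the variable $\sqrt n J_n$ has no normal limit under any centering, and

$$\limsup n\operatorname{Var}J_n\ \ge\ 1+\liminf n\operatorname{Var}J_n .$$

Hence no such estimate improves on Devroye's distribution-free bound $n\operatorname{Var}J_n\le1$. On a Hölder class of order $s$ on $[0,1]^d$, put $\beta=s/(2s+d)$. The least worst-case variance compatible with a worst-case expected error $cn^{-\beta}$ is

$$n^{-1}\exp\{-(\gamma+o(1))\,c^{1/\beta}\}$$

as $n,c\to\infty$ with $c\le(1-\varepsilon)c_*(\log n)^\beta$. The constants $\gamma$ and $c_*$ come from an optimal recovery problem, and $\gamma=1/(3L)$ for $L$-Lipschitz densities on $[0,1]$. For $c=(1+\varepsilon)c_*(\log n)^\beta$, the error can be held within $e^{-n}$ of a known constant with probability tending to one.

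*AMS subject classifications:* Primary 62G07, Secondary 62G20, 62C20, 60F05.

*Key words:* Density estimation, $L_1$ error, concentration, central limit theorem, minimax lower bound, optimal recovery.

## I. INTRODUCTION

The limit laws and concentration inequalities known for the $L_1$ error concern particular estimates. They do not tell us whether the fluctuations they describe belong to the estimate or to the estimation problem. We study this question for all estimates at once.

Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R^d$. An *estimate* is a jointly measurable function $f_n(x)=f_n(x;X_1,\dots,X_n)$ that is integrable in $x$. Its error is $J_n=\|f_n-f\|=\int|f_n-f|$. We call it *proper* if it is always a density, and *universally consistent* if $J_n\to0$ in probability for every $f$.

For histograms, and for kernel estimates with a nonnegative kernel, Devroye (1988, 1991) obtained the distribution-free inequalities

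$$n\operatorname{Var}J_n\le1,\qquad \mathrm P\{\sqrt n\,|J_n-\mathrm EJ_n|>t\}\le2e^{-t^2/2}. \tag{1}$$

Berlinet, Devroye and Györfi (1995) discussed the conjecture that $\sqrt n(J_n-\mathrm EJ_n)$ is asymptotically normal with a variance below one. For the histogram on the line with bin width $an^{-1/3}$, and continuously differentiable $f$, they proved

$$\sqrt n\,(J_n-\mathrm EJ_n)\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2),\qquad \sigma^2\le1-2/\pi . \tag{2}$$

They also observed that oversmoothing makes the error more predictable, since $\sigma^2$ can fall like $a^{-3}$.

Limit laws under smoothness assumptions are due to Csörgő and Horváth (1988) for kernel estimates, and to Groeneboom, Hooghiemstra and Lopuhaä (1999) for the Grenander estimate. For the variation term $\|f_n-\mathrm Ef_n\|$ no smoothness is needed. Under bandwidth conditions, it has a normal limit that is the same for every $f$. See Beirlant, Györfi and Lugosi (1994) for histograms, and Giné, Mason and Zaitsev (2003) for kernels.

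Two questions remain.

1. Can some universally consistent estimate satisfy a central limit theorem like (2) for *every* density, or improve on (1)?
2. For smooth densities, how far can the variance of the error be reduced by accepting a larger mean?

Theorem 1 answers the first question in the negative. Theorems 2 and 3 answer the second on Hölder classes: the best reduction is exponential, and we find the constant in the exponent.

The lower bounds for arbitrary estimates that we know of concern other quantities. Devroye (1983) and Devroye and Györfi (1985) bound the mean of the error. Low (1995) and Derumigny and Schmidt-Hieber (2023) bound the variance of the estimate, given its bias. Li (1989) and Cai and Guo (2018) limit the accuracy with which a loss can be assessed from the data. Here the error is compared with a centering that may depend on the unknown $f$ in any way, and that centering has to be eliminated.

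We use several existing ideas. Lemma 3 adapts the Neyman–Pearson argument for median unbiased estimates (Pfanzagl 1970). Independent perturbations on small cubes go back to Assouad (1983). Bounding fluctuations from below by coupling two nearly equal laws is the method of Chatterjee (2019). The optimal recovery problem and its dual kernel come from the sup-norm theory of Korostelev (1993), Donoho (1994), and Korostelev and Nussbaum (1999). The main new steps are the comparison of three losses in the proof of Theorem 1 and the inequality in Lemma 4.

## II. MAIN RESULTS

Let $\mathscr D$ be the set of all densities on $\mathbb R^d$. It is a complete metric space under the $L_1$ distance. A subset is *residual* if it contains a countable intersection of dense open sets, and it is then dense. Write $Q_Y(\alpha)=\inf\{t:\mathrm P\{Y\le t\}\ge\alpha\}$, and let $z_\alpha$ be the standard normal quantile.

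**Theorem 1.** *For every universally consistent estimate there is a residual set $\mathscr R\subset\mathscr D$ such that the following hold for each $f\in\mathscr R$.*

*(a) There are no constants $b_n$ for which $\sqrt n(J_n-b_n)$ converges in law to a distribution with finite variance, degenerate or not.*

*(b) For all $0<\alpha<\alpha'<1$,*
$$\limsup_{n\to\infty}\sqrt n\,\bigl(Q_{J_n}(\alpha')-Q_{J_n}(\alpha)\bigr)\ge z_{\alpha'}-z_\alpha .$$

*(c) If the estimate is proper, then*
$$\limsup_{n\to\infty} n\operatorname{Var}J_n\ge1+\liminf_{n\to\infty} n\operatorname{Var}J_n .$$

*(d) If the estimate is proper and $\limsup n\operatorname{Var}J_n\le1$, then every law $\mathcal N(0,\sigma^2)$ with $0\le\sigma\le1$ is a subsequential limit of $\sqrt n(J_n-\mathrm EJ_n)$.*

By (1) and (c), the minimum of $\sup_f\limsup_n n\operatorname{Var}J_n$ over proper universally consistent estimates is exactly one. Histograms and kernel estimates attain it. Taking $\alpha'=1-\alpha$ and $\alpha\downarrow0$ in (b) shows that the constant $1/2$ in the exponent of (1) is also optimal. Part (a) does not exclude normal approximation with a variance depending on $n$.

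We now turn to smooth densities. In Theorems 2 and 3, densities and estimates live on $[0,1]^d$. For $s>0$ let $s_0=\lceil s\rceil-1$ and

$$[g]=\max_{|\alpha|=s_0}\ \sup_{x\ne y}\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{|x-y|^{s-s_0}} .$$

Fix $L>0$, and let $\mathscr F$ be the class of densities on $[0,1]^d$ with $[f]\le L$. Introduce

$$\kappa=\inf\Bigl\{\int\phi^2:\ \phi\in C_c^\infty(\mathbb R^d),\ \phi(0)=1,\ [\phi]\le1\Bigr\},$$

$$\beta=\frac{s}{2s+d},\qquad \gamma=\frac{\kappa}{2L^{d/s}},\qquad c_*=\Bigl(\frac{1-2\beta}{\gamma}\Bigr)^{\beta}.$$

For $s\le1$ one has $\kappa=\int((1-|x|^s)^+)^2\,dx$. The minimax rate on $\mathscr F$ is $n^{-\beta}$, and we consider estimates satisfying

$$\sup_{f\in\mathscr F}\mathrm EJ_n\le cn^{-\beta}. \tag{3}$$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are positive $c_0,p,n_0$ such that the following hold whenever $n\ge n_0$ and $c_0\le c\le(1-\varepsilon)c_*(\log n)^\beta$.*

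*(a) For every estimate satisfying (3), there is an $f\in\mathscr F$ such that*
$$\inf_{b\in\mathbb R}\ \mathrm P\Bigl\{\sqrt n\,|J_n-b|>e^{-(1+\varepsilon)\gamma c^{1/\beta}/2}\Bigr\}\ge p .$$
*In particular, $n\operatorname{Var}J_n\ge p\,e^{-(1+\varepsilon)\gamma c^{1/\beta}}$ at this $f$.*

*(b) Some proper estimate satisfies (3) and*
$$\sup_{f\in\mathscr F}n\operatorname{Var}J_n\le e^{-(1-\varepsilon)\gamma c^{1/\beta}} .$$

The density in (a) may depend on $n$. Since (3) weakens as $c$ grows, every rate-optimal estimate has worst-case fluctuations of order at least $n^{-1/2}$, whatever $s$ and $d$ are. For Lipschitz densities on $[0,1]$, the optimal value of $\sup_f n\operatorname{Var}J_n$ is

$$\exp\Bigl\{-(1+o(1))\frac{c^3}{3L}\Bigr\},$$

in place of the cubic decay obtained by widening the bins in (2). The theorem identifies the exponent for large $c$. It does not give the exact optimal variance at a fixed $c$.

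**Theorem 3.** *Let $a>0$, and impose (3) with $c=a(\log n)^\beta$ for all large $n$.*

*(a) If $a<c_*$, then for every such estimate and all centerings $b_n(f)$,*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathscr F}\mathrm P\{|J_n-b_n(f)|>n^{\beta-1}\}>0 .$$

*(b) If $a>c_*$, there is such an estimate, which is proper, and there are constants $r_n$ not depending on $f$, for which*
$$\sup_{f\in\mathscr F}\mathrm P\{|J_n-r_n|>e^{-n}\}\to0 .$$

For $d=1$, the threshold $c_*(\log n/n)^\beta$ is the asymptotic minimax *sup-norm* risk in Gaussian noise of unit variance (Korostelev 1993, Donoho 1994).

## III. LEMMAS AND PROOFS

Lemmas 1–3 serve Theorem 1. Lemmas 4–6 serve Theorems 2 and 3.

**Lemma 1.** *Let $F_n$ be continuous maps from $\mathscr D$ to a compact metric space. There is a residual set of $f$ with this property: if $n_k\to\infty$ and $h_k\to f$, then every limit point of $(F_{n_k}(h_k))$ is a limit point of $(F_n(f))$.*

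*Proof.* For $O$ in a countable base and $N\ge1$, the set $G_{O,N}=\bigcup_{n\ge N}F_n^{-1}(O)$ is open, so its boundary is nowhere dense. Take $f$ outside all these boundaries. If $O$ contains a limit point of $(F_{n_k}(h_k))$, then $f$ is in the closure of $G_{O,N}$ for every $N$. Hence $f\in G_{O,N}$ for every $N$. ∎

**Lemma 2.** *Let $g^1,\dots,g^l$ be densities, and let $q_1,\dots,q_l$ be positive with sum one. Put $\bar g=\sum q_ig^i$ and $\Lambda(a)=\sum q_i\|a-g^i\|$. There are densities $h_j$ such that $\|a-h_j\|\to\Lambda(a)$ for every $a\in L_1$. Moreover, for fixed $n$, the law of $\|f_n-h_j\|$ under sampling from $h_j$ converges weakly to the law of $\Lambda(f_n)$ under sampling from $\bar g$.*

*Proof.* Split $[0,1)$ into intervals of lengths $q_i$. Let $E_{ij}$ be the set of $x$ for which the fractional part of $jx_1$ lies in the $i$-th interval. For every integrable $\psi$, we have $\int_{E_{ij}}\psi\to q_i\int\psi$ as $j\to\infty$.

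Let $h_j$ be the function equal to $g^i$ on $E_{ij}$, divided by its integral. That integral tends to one, and the first claim follows. Also $h_j\to\bar g$ weakly in $L_1$, and $h_j\le C\bar g$ for large $j$. Thus $h_j^{\otimes n}\to\bar g^{\otimes n}$ weakly in $L_1$: the integrals over product sets converge, and domination extends this to all Borel sets. For bounded continuous $\Psi$,

$$\mathrm E_{h_j}\bigl|\Psi(\|f_n-h_j\|)-\Psi(\Lambda(f_n))\bigr|\le C^n\,\mathrm E_{\bar g}\bigl|\Psi(\|f_n-h_j\|)-\Psi(\Lambda(f_n))\bigr|\to0,$$

while $\mathrm E_{h_j}\Psi(\Lambda(f_n))\to\mathrm E_{\bar g}\Psi(\Lambda(f_n))$. ∎

Given a density $f$, choose $A$ with $\int_Af=1/2$. For $|u|\le1$ define

$$g_u=(1+u)f\ \text{ on }A,\qquad g_u=(1-u)f\ \text{ off }A. \tag{4}$$

These are densities, and $\|g_u-g_v\|=|u-v|$.

**Lemma 3.** *Let $0<\eta<1/9$, and let $\rho$ be a smooth density with compact support in $(-\eta,\eta)$. Let $Z_{n,u}$, $|u|\le\eta$, be statistics with $|Z_{n,u}|\le2$ and $|Z_{n,u}-Z_{n,v}|\le|u-v|$. Suppose that $Z_{n,u}\to\zeta(u)$ in probability under $g_u$, where $\zeta$ is continuously differentiable and $\zeta'\ge2-8\eta$. Let $Q_{n,u}$ be the quantile function of $Z_{n,u}$ under $g_u$. Then, for $0<\alpha<\alpha'<1$,*

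$$\liminf_n\sqrt n\int\rho(u)\bigl(Q_{n,u}(\alpha')-Q_{n,u}(\alpha)\bigr)du\ge(1-9\eta)(z_{\alpha'}-z_\alpha), \tag{5}$$

*and*

$$\liminf_n\sqrt n\int\rho(u)\int_0^1z_\alpha Q_{n,u}(\alpha)\,d\alpha\,du\ge1-9\eta. \tag{6}$$

*Proof.* Put $\Delta=(1-\eta)(z_{\alpha'}-z_\alpha)/\sqrt n$. The most powerful test of $g_u$ against $g_{u+\Delta}$ is based on the binomial number of observations in $A$. By the Berry–Esseen theorem, its power at level $1-\alpha'$ is

$$1-\Phi\bigl(z_{\alpha'}-\Delta\sqrt{n/(1-u^2)}\bigr)+o(1),$$

uniformly in $|u|\le\eta$, where $\Phi$ is the normal distribution function. Since $1-\eta<\sqrt{1-\eta^2}$, the power is below $1-\alpha$ for large $n$.

Apply this to the event $\{Z_{n,u}>Q_{n,u}(\alpha')\}$ and use $Z_{n,u+\Delta}\le Z_{n,u}+\Delta$. On the support of $\rho$ we obtain

$$Q_{n,u+\Delta}(\alpha)\le Q_{n,u}(\alpha')+\Delta .$$

Therefore

$$\frac1\Delta\int\rho(u)\bigl(Q_{n,u}(\alpha')-Q_{n,u}(\alpha)\bigr)du\ge\int\frac{\rho(u-\Delta)-\rho(u)}{\Delta}\,Q_{n,u}(\alpha)\,du-1 .$$

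By bounded convergence, the right side tends to $\int\rho\zeta'-1\ge1-8\eta$. This proves (5).

The inner integral in (6) equals $\int_{1/2}^1z_\alpha(Q_{n,u}(\alpha)-Q_{n,u}(1-\alpha))\,d\alpha$. So (6) follows from (5), Fatou's lemma, and $\int_{1/2}^12z_\alpha^2\,d\alpha=1$. ∎

In the next lemma, think of $a_\tau$ as the output of an estimate on data that look like $\tau$. Suppose that for nearby $\theta$ and $\tau$ the loss $\|a_\tau-\theta\|$ is a function of $\theta$ plus a function of $\tau$. Then the first sum in (7) vanishes, and the average loss must be large.

**Lemma 4.** *Let $\eta\in(0,1)$. There are $R>0$, a finite set $\Theta$ of smooth functions on $\Omega=[0,R]^d$, a strictly positive probability vector $\pi$ on $\Theta$, and a real matrix $M$ on $\Theta\times\Theta$ with zero row and column sums, such that:*

*(i) Every $\theta\in\Theta$ has integral zero and vanishes near $\partial\Omega$. Any function obtained by placing members of $\Theta$ on the tiles $\Omega+Rz$, $z\in\mathbb Z^d$, has seminorm $[\,\cdot\,]$ at most one.*

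*(ii) If $M(\theta,\tau)\ne0$, then $\|\theta-\tau\|_2^2\le\kappa+\eta$.*

*(iii) For every family $(a_\tau)_{\tau\in\Theta}$ in $L_1(\Omega)$,*

$$\sum_{\theta,\tau}M(\theta,\tau)\|a_\tau-\theta\|+\sum_\tau\pi(\tau)\|a_\tau-\tau\|\ge(1-\eta)R^d. \tag{7}$$

*Proof.* **Building blocks.** Put $\xi=\eta/4$. Slightly enlarging and dilating a near-minimizer for $\kappa$ gives $\phi\in C_c^\infty$ with

$$1<\phi(0)<2,\qquad[\phi]<1,\qquad\|\phi\|_2^2<\kappa+\eta .$$

Let $I$ be an open cube about the origin on which $1\le\phi\le2$. Take $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$ and $\int\chi\ge(1-\xi)|I|$. Choose integers $k$ and $N$ with

$$[\phi]+[\chi]/k<1,\qquad\|\phi\|_2+\|\chi\|_2/k<\sqrt{\kappa+\eta},\qquad N\ge8k/\xi. \tag{8}$$

Take a closed cube $A\subset(0,1)^d$ of volume greater than $1-\xi$. Take $w,v_1,v_2\in C_c^\infty((0,1)^d)$ such that:

- $w=1$ and $v_1=0$ on $A$;
- $\int w=0$ and $\int v_1=\int v_2=1$;
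- the support of $v_2$ is disjoint from those of $w$ and $v_1$.

For large $R$, the cube $RA$ contains disjoint translates $I_y=y+I$, $y\in Y$, of total volume at least $(1-\xi)R^d$. For integers $b$ and $y\in Y$, define

$$\tau_b=\frac bk\,w(\cdot/R),\qquad \phi_y=\phi(\cdot-y)-\frac{\int\phi}{R^d}\,v_1(\cdot/R),\qquad \chi_y=\frac1k\Bigl(\chi(\cdot-y)-\frac{\int\chi}{R^d}\,v_2(\cdot/R)\Bigr).$$

All have integral zero. For large $R$, both $\tau_b$ and $\phi_y$ vanish on the support of $v_2(\cdot/R)$. For any $\theta$ vanishing there, put

$$\begin{aligned}H_y(\theta,a)&=\|a-\theta-\chi_y\|-\|a-\theta\|\\&=\int_{I_y}\bigl(|a-\theta-\chi(\cdot-y)/k|-|a-\theta|\bigr)+\Gamma(a).\end{aligned}$$

Here $\Gamma(a)$ is the contribution from the support of $v_2(\cdot/R)$, and it depends on neither $\theta$ nor $y$. By convexity of the absolute value, $H_y(\theta,a)$ is nondecreasing in the restriction of $\theta$ to $I_y$. Also $|H_y|\le2|I|/k$.

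**Chains.** Fix $1\le b\le N$, $-k\le i<k$ and $y\in Y$. Let $e=1$ if $i\ge0$, and $e=-1$ otherwise. Put

$$\theta_{-1}=\tau_b,\qquad\theta_0=\tau_b+\frac ik\phi_y,\qquad\theta_r=\Bigl(1-\frac rq\Bigr)\theta_0+\frac rq\,\tau_{b+2ek}\quad(1\le r\le q),$$

where $q$ will be chosen last. On $I_y$ we have $\tau_{b+i}\le\theta_0\le\dots\le\theta_q$ if $e=1$, and the reverse inequalities if $e=-1$. Define

$$\Sigma_{b,i,y}=e\sum_{r=0}^q\bigl(H_y(\theta_r,a_{\theta_{r-1}})-H_y(\theta_r,a_{\theta_r})\bigr).$$

This is a linear form in the numbers $\|a_\tau-\theta\|$. The coefficient matrix of each summand has zero row and column sums.

Group the terms containing the same $a_{\theta_r}$, $0\le r<q$. Each group is $e(H_y(\theta_{r+1},a_{\theta_r})-H_y(\theta_r,a_{\theta_r}))$, which is nonnegative by monotonicity. With $h_y(b)=H_y(\tau_b,a_{\tau_b})$, it follows that

$$\Sigma_{b,i,y}\ge e\,H_y(\tau_{b+i},a_{\tau_b})-e\,h_y(b+2ek). \tag{9}$$

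Sum the first term of (9) over $i$. The terms $\Gamma$ cancel, because each sign occurs $k$ times. Replacing $\chi$ by $1$ on $I$ changes the sum by at most $2\xi|I|$, and the sum then telescopes. Writing $a=a_{\tau_b}$, we get

$$\begin{aligned}\sum_ie\,H_y(\tau_{b+i},a)&\ge\int_{I_y}\bigl(|a-\tau_b-1|+|a-\tau_b+1|-2|a-\tau_b|\bigr)-2\xi|I|\\&\ge2(1-\xi)|I|-2\int_{I_y}|a-\tau_b| .\end{aligned}$$

The second term of (9), summed over $i$ and $b$, is $-k\sum_{b=1}^N(h_y(b+2k)-h_y(b-2k))$. At most $8k$ values of $h_y$ survive cancellation, so its modulus is at most $16k|I|\le2N\xi|I|$. Consequently

$$\frac1{2N}\sum_{b,i,y}\Sigma_{b,i,y}+\frac1N\sum_{b=1}^N\|a_{\tau_b}-\tau_b\|\ge(1-2\xi)(1-\xi)R^d .$$

Let $\Theta$ consist of all functions occurring in these forms. Let $M$ be the coefficient matrix of $\frac{1-\xi}{2N}\sum\Sigma_{b,i,y}$. Let $\pi$ spread mass $1-\xi$ evenly over $\tau_1,\dots,\tau_N$ and mass $\xi$ evenly over $\Theta$. Since $(1-\xi)^2(1-2\xi)\ge1-\eta$, we have (iii).

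**Choice of $R$ and $q$.** Every member of $\Theta$ has the form

$$t\phi(\cdot-y)+t'\chi(\cdot-y)/k+W(\cdot/R),\qquad |t|,|t'|\le1,$$

where $W$ is a combination of $w,v_1,v_2$ with coefficients bounded independently of $R$ and $q$. Since $[W(\cdot/R)]=O(R^{-s})$, (8) makes its seminorm at most one for large $R$. Its derivatives of order $s_0$ are bounded independently of $R$, and its support is at distance of order $R$ from $\partial\Omega$. So Hölder quotients between different tiles are $O(R^{s_0-s})$. This gives (i).

A nonzero entry of $M$ joins functions at $L_2$ distance at most $\|\theta_r-\theta_{r-1}\|_2+\|\chi_y\|_2$. The terms involving $v_1$ and $v_2$ have $L_2$ norm $O(R^{-d/2})$. Thus (8) gives (ii) for $r=0$ when $R$ is large. Fix such an $R$. Then (ii) holds for $r\ge1$ when $q$ is large. ∎

The following second moment bound is standard in sparse detection.

**Lemma 5.** *Let $P_j,P_j'$, $1\le j\le m$, be probability measures with $dP_j'/dP_j\le B$. In the product $P=\prod P_j$, replace $P_j$ by $P_j'$ on a uniformly chosen set of $k$ indices, and call the resulting mixture $P'$. If $Bk^2\le p^2m$ and $0<p\le1$, then $|P'(E)-P(E)|\le p$ for every event $E$.*

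*Proof.* Let $S,S'$ be independent uniform $k$-subsets. A fixed set of $l$ indices lies in $S'$ with probability at most $(k/m)^l$. Hence

$$\int\Bigl(\frac{dP'}{dP}\Bigr)^2dP\le\mathrm EB^{|S\cap S'|}\le\Bigl(1+\frac{(B-1)k}m\Bigr)^k\le e^{p^2}.$$

By the Cauchy–Schwarz inequality, $|P'(E)-P(E)|\le\frac12\sqrt{e^{p^2}-1}\le p$. ∎

On a unit ball or unit cube, Taylor's formula and the equivalence of norms on polynomials of degree at most $s_0$ give

$$\max_{|\alpha|\le s_0}\|\partial^\alpha g\|_\infty\le C([g]+\|g\|). \tag{10}$$

Thus $\mathscr F$ is uniformly bounded, equicontinuous and compact. Applying (10) to $\phi(t\,\cdot)$ with small $t$ also shows that $\kappa>0$.

**Lemma 6.** *For every $\eta>0$ there are a ball $\mathbb B$ about the origin, a kernel $K\in C_c^\infty(\mathbb B)$, and $b_K\ge0$ such that*

$$\Bigl|\int Kg-g(0)\Bigr|\le b_K[g]\quad\text{for all $g$ on $\mathbb B$ with $[g]<\infty$},\qquad b_K+\sqrt\kappa\,\|K\|_2\le1+\eta .$$

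*Proof.* Put $\mathsf N(g)=\max([g],\|g\|_2/\sqrt\kappa)$. By the definition of $\kappa$ and mollification, $|g(0)|\le\mathsf N(g)$ for compactly supported $g$ on $\mathbb R^d$.

Now let $g$ be defined on the ball of radius $\varrho\ge1$, with $\mathsf N(g)\le1$ there. By (10), its derivatives of order at most $s_0$ are bounded independently of $\varrho$. Fix a smooth $\psi$ with compact support in the open unit ball, with $0\le\psi\le1=\psi(0)$. Leibniz's rule gives $\mathsf N(\psi(\cdot/\varrho)g)\le1+O(\varrho^{s_0-s})$. So, for large $\varrho$, every $g$ on this ball satisfies $|g(0)|\le(1+\eta/2)\mathsf N(g)$.

Apply the Hahn–Banach theorem to the functional $(g,g)\mapsto g(0)$, with the seminorm $\max([g_1],\|g_2\|_2/\sqrt\kappa)$ on pairs. We obtain

$$g(0)=\ell(g)+\int K_0g,\qquad|\ell(g)|\le b[g],\qquad b+\sqrt\kappa\,\|K_0\|_2\le1+\eta/2,$$

with $K_0$ supported in the ball. Convolve $K_0$ with $t^{-d}\omega(\cdot/t)$, where $\omega\in C_c^\infty$ has integral one and vanishing moments of orders $1,\dots,s_0$. On a slightly larger ball, this increases $b$ by $O(t^s)$. The $L_2$ norm changes by $o(1)$ as $t\to0$. ∎

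**Proof of Theorem 1.** Consider the following countable family of functionals of the law of a real random variable $Y$:

- the law of $Y-Y'$, where $Y'$ is an independent copy;
- the average of $Q_Y$ over $[\alpha_3,\alpha_4]$ minus its average over $[\alpha_1,\alpha_2]$, for rational $0<\alpha_1<\alpha_2<\alpha_3<\alpha_4<1$;
- if the estimate is proper, $\operatorname{Var}Y$ and the law of $Y-\mathrm EY$.

Regard numbers as points of $[0,\infty]$ and laws as laws on $[-\infty,\infty]$. Each functional then takes values in a compact metric space. Each is weakly continuous, the last two among laws on a fixed bounded interval. This suffices, since $J_n\le2$ for proper estimates.

For fixed $n$, the law of $\sqrt nJ_n$ depends continuously on $f$. Indeed, replacing $f$ by $g$ changes the loss by at most $\|f-g\|$, and changes the sample density by at most $n\|f-g\|$ in $L_1$. Apply Lemma 1 to each functional of this law, and let $\mathscr R$ be the intersection of the resulting residual sets.

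Fix $f\in\mathscr R$ and use the family (4). For $|u|\le\eta<1/9$, define

$$\Lambda_u^\pm(a)=\frac{\eta\pm u}{1+\eta}\|a-g_{\pm1}\|+\frac{1\mp u}{1+\eta}\|a-g_{\mp\eta}\| .$$

Both are losses of the kind in Lemma 2, with the same mean density $g_u$. So is

$$\Lambda_u^{\sigma}=\frac{1+\sigma}2\Lambda_u^++\frac{1-\sigma}2\Lambda_u^-,\qquad|\sigma|\le1,$$

and $\Lambda_u^\sigma(f)\le3\eta$.

Given $\eta_k\to0$, $n_k\to\infty$ and $|u_k|\le\eta_k$, draw the sample from $g_{u_k}$, use $\eta=\eta_k$, and put

$$Y_k^\sigma=\sqrt{n_k}\,\Lambda_{u_k}^\sigma(f_{n_k})=Y_k^0+\sigma T_k,\qquad T_k=\tfrac12(Y_k^1-Y_k^{-1}).$$

By Lemma 2, the law of $Y_k^\sigma$ is a weak limit of laws of $\sqrt{n_k}J_{n_k}$ at densities within $4\eta_k$ of $f$. Lemma 1 therefore gives the following principle.

$(\ast)$ *For fixed $\sigma$, every limit point of one of our functionals along $(Y_k^\sigma)$ is a limit point of that functional along $(\sqrt nJ_n)$ at $f$.*

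The maps $u\mapsto\Lambda_u^\pm(a)$ are 1-Lipschitz. By consistency at $g_u$,

$$\Lambda_u^\pm(f_n)\to\Lambda_u^\pm(g_u)=\frac{2(\eta\pm u)(1\mp u)}{1+\eta}$$

in probability under $g_u$. Thus Lemma 3 applies to $\min(\Lambda_u^+(f_n),2)$, for which $\zeta'(u)=2(1-\eta-2u)/(1+\eta)$. It also applies to $\frac12(\Lambda_u^+-\Lambda_u^-)(f_n)$, for which $\zeta'(u)=2(1-\eta)/(1+\eta)$.

(a) By (5), we can choose the sequences so that the interquartile range of $T_k$ is at least one. Let a tilde denote the difference between a statistic and its value on an independent sample. Then

$$\mathrm P\{|\tilde T_k|\ge1\}\ge1/16. \tag{11}$$

Suppose that $\sqrt n(J_n-b_n)$ converges to a law with finite variance. By $(\ast)$ and compactness, $\tilde Y_k^1$, $\tilde Y_k^{-1}$ and their average $\tilde Y_k^0$ all converge to the symmetrization of that law. Let $(U,V)$ be a subsequential limit of $(\tilde Y_k^1,\tilde Y_k^{-1})$. Then $U$, $V$ and $(U+V)/2$ have the same finite second moment. The parallelogram law forces $U=V$ almost surely, which contradicts (11).

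(b) Take rational $\alpha<\alpha_1<\alpha_2<\alpha_3<\alpha_4<\alpha'$. Truncation does not increase differences of quantiles. So by (5) we can choose the sequences with

$$\liminf_k\bigl(Q_{Y_k^1}(\alpha_3)-Q_{Y_k^1}(\alpha_2)\bigr)\ge z_{\alpha_3}-z_{\alpha_2}.$$

The second functional in our list lies between $Q_Y(\alpha_3)-Q_Y(\alpha_2)$ and $Q_Y(\alpha')-Q_Y(\alpha)$. Apply $(\ast)$, and let $\alpha_2\downarrow\alpha$ and $\alpha_3\uparrow\alpha'$.

(c) By (6), choose the sequences so that $\liminf_k\int_0^1z_\alpha Q_{T_k}(\alpha)\,d\alpha\ge1$. The identity

$$\int_0^1\bigl(Q_{T_k}(\alpha)-\mathrm ET_k-z_\alpha\bigr)^2d\alpha=\operatorname{Var}T_k+1-2\int_0^1z_\alpha Q_{T_k}(\alpha)\,d\alpha \tag{12}$$

shows that $\liminf\operatorname{Var}T_k\ge1$. Now (c) follows from $(\ast)$ and

$$\tfrac12\bigl(\operatorname{Var}Y_k^1+\operatorname{Var}Y_k^{-1}\bigr)=\operatorname{Var}Y_k^0+\operatorname{Var}T_k. \tag{13}$$

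(d) Keep the sequences from (c). By $(\ast)$, the left side of (13) has upper limit at most one. Hence $\operatorname{Var}Y_k^0\to0$ and $\operatorname{Var}T_k\to1$. By (12), $T_k-\mathrm ET_k$ converges in law to $\mathcal N(0,1)$. Therefore $Y_k^\sigma-\mathrm EY_k^\sigma$ converges to $\mathcal N(0,\sigma^2)$, and $(\ast)$ finishes the proof. ∎

In the remaining proofs, $\eta\in(0,1/10)$ is fixed and small. Constants $C$ depend only on $s,d,L,\eta$. Terms $o(1)$ refer to $n\to\infty$ and are uniform in $f$ and $c$, where $c\ge1$ is at most a fixed multiple of $(\log n)^\beta$. We use a width $h$ and put

$$\delta=Lh^s,\qquad\lambda=n\delta^2h^d,\qquad\text{so that}\qquad\kappa\lambda/2=\gamma n\delta^{1/\beta}. \tag{14}$$

In both constructions $\delta$ is close to $cn^{-\beta}$. Thus $h^{-d}=n^{1-2\beta+o(1)}$, and $\lambda$ exceeds any prescribed constant when $c_0$ is large.

**Proof of Theorem 2(a).** *Step 1: a finite model.* Take $R,\Theta,\pi,M$ from Lemma 4. Let $\nu$ be the largest integer for which $h=1/(\nu R)$ gives $\delta\ge cn^{-\beta}/(1-5\eta)$. If $\eta$ is small enough and $n$ is large, (14) yields

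$$\lambda(\kappa+2\eta)/2\le(1+\varepsilon)\gamma c^{1/\beta}\le(1-\varepsilon^2)(1-2\beta)\log n. \tag{15}$$

Divide $[0,1]^d$ into $m=\nu^d$ cubes $x_j+h\Omega$. For $\boldsymbol\theta\in\Theta^m$, set

$$f_{\boldsymbol\theta}(x_j+hz)=1+\delta\theta_j(z),\qquad z\in\Omega .$$

By Lemma 4(i), these functions belong to $\mathscr F$ for large $n$. With $a_j(z)=(f_n(x_j+hz)-1)/\delta$, we have

$$J_n=\frac\delta m\sum_{j=1}^m\ell_j,\qquad\ell_j=R^{-d}\|a_j-\theta_j\| .$$

Let $\mathcal U$ record which cube contains each observation. Its law does not depend on $\boldsymbol\theta$. Since $n/m=n^{2\beta+o(1)}$, Bernstein's inequality shows that all cube counts lie within a factor $1\pm1/\log n$ of $n/m$ with probability tending to one. We condition on this event. Doing so multiplies probabilities and expected losses by at most $1+o(1)$.

Draw the $\theta_j$ independently from $\pi$. Let $Z_j$ be the observations in cube $j$. Given $\mathcal U$, the pairs $(\theta_j,Z_j)$ are independent. Write $P_{j,\theta}$ for the law of $Z_j$ given $\mathcal U$ and $\theta_j=\theta$. Write $\mathbb P$ and $\mathbb E$ for the joint law of everything. By (3),

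$$\frac1m\sum_j\mathbb E\ell_j\le1-4\eta. \tag{16}$$

*Step 2: planting.* Call $(\theta,\tau)$ *near* if $\|\theta-\tau\|_2^2\le\kappa+\eta$. Under $P_{j,\tau}$, the cube contains $(1+o(1))nh^dR^d$ independent points, whose rescaled density is $R^{-d}(1+\delta\tau)$. Taylor expansion shows that $\log(dP_{j,\tau}/dP_{j,\theta})$ then has mean $(1+o(1))\lambda\|\theta-\tau\|_2^2/2$ and variance at most $C\lambda$. By Chebyshev's inequality, for large $\lambda$ and $n$, the set

$$G_{j,\tau}=\Bigl\{\frac{dP_{j,\tau}}{dP_{j,\theta}}\le e^{\lambda(\kappa+2\eta)/2}\ \text{ for all $\theta$ near $\tau$}\Bigr\}$$

has $P_{j,\tau}$-probability at least $1-\eta$.

To *plant* a near pair $(\theta,\tau)$ at $j$ means to set $\theta_j=\theta$ and draw $Z_j$ from $P_{j,\tau}(\cdot\mid G_{j,\tau})$. Given $\mathcal U$, the density of this law with respect to the original law of $(\theta_j,Z_j)$ is at most

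$$B=\frac{e^{\lambda(\kappa+2\eta)/2}}{(1-\eta)\min\pi}.$$

Let $k=\lfloor p\sqrt{m/B}\rfloor$, where $p\in(0,1)$ is a constant chosen below. By (15), $k\to\infty$. Put $t=\eta k/\sum|M(\theta,\tau)|$.

Suppose that for every $\boldsymbol\theta$ there is a number $b(\boldsymbol\theta)$ such that, before the conditioning in Step 1, the event

$$E=\Bigl\{\Bigl|\sum_j\ell_j-b(\boldsymbol\theta)\Bigr|>t\Bigr\}$$

has probability less than $p$ under $f_{\boldsymbol\theta}$. We derive a contradiction. We have $\mathbb P(E)\le2p$. By Lemma 5, applied given $\mathcal U$, the probability of $E$ is at most $3p$ after any one near pair is planted throughout a uniform $k$-subset.

*Step 3: eliminating the centering.* Draw $\mathcal U$, a uniform $k$-subset $S$, and the pairs $(\theta_j,Z_j)$ for $j\notin S$. For each $\tau\in\Theta$, complete the sample by independent draws from $P_{j,\tau}(\cdot\mid G_{j,\tau})$, $j\in S$. Let $a_j^\tau$ be the rescaled estimate on cube $j$ computed from this sample. For each $\theta\in\Theta$, complete the parameter by setting $\theta_j=\theta$ for $j\in S$.

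Every near pair now has its planted law, and all are defined on one probability space. With probability at least $1-3p|\Theta|^2$, the event $E$ occurs for none of them.

For the pair $(\theta,\tau)$, the centering depends only on $\theta$, and the loss outside $S$ depends only on $\tau$. Both disappear when we sum against $M$. Put

$$D_j=R^{-d}\sum_{\theta,\tau}M(\theta,\tau)\|a_j^\tau-\theta\| .$$

If $E$ occurs for no near pair, then $\sum_{j\in S}D_j\le t\sum|M|=\eta k$. Since $\sum_\theta M(\theta,\tau)=0$, the triangle inequality always gives

$$|D_j|\le C_1:=R^{-d}\sum|M(\theta,\tau)|\,\|\theta\| .$$

Thus

$$\mathrm E\Bigl\{\frac1k\sum_{j\in S}D_j\Bigr\}\le\eta+3p|\Theta|^2C_1. \tag{17}$$

Let $C_2=(1+C_1)/\min\pi$ and $\bar\ell_j^\tau=\min(R^{-d}\|a_j^\tau-\tau\|,C_2)$. Then

$$D_j+\sum_\tau\pi(\tau)\bar\ell_j^\tau\ge1-\eta. \tag{18}$$

If no term is truncated, this is (7). Otherwise the left side is at least one.

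Given $\mathcal U$ and $j\in S$, the remaining planted indices form a uniform $(k-1)$-subset of the other $m-1$ cubes. Since $(k-1)^2/(m-1)\le k^2/m$, Lemma 5 lets us undo the planting of $(\tau,\tau)$ there at a cost of $C_2p$. Removing the conditioning on $G_{j,\tau}$ then costs a factor of at most $1/(1-\eta)$. Hence

$$\mathrm E\{\bar\ell_j^\tau\mid j\in S\}\le\frac{\mathbb E\{\ell_j\mid\theta_j=\tau\}}{1-\eta}+C_2p .$$

Average (18) over $j\in S$, take expectations, and use (16) and (17):

$$1-\eta\le\eta+\frac{1-4\eta}{1-\eta}+p\bigl(3|\Theta|^2C_1+C_2\bigr)\le1-2\eta+p\bigl(3|\Theta|^2C_1+C_2\bigr).$$

This is false when $p<\eta/(3|\Theta|^2C_1+C_2)$. Fix such a $p$.

We conclude that some $f_{\boldsymbol\theta}$ satisfies $\mathrm P\{|J_n-b|>\delta t/m\}\ge p$ for all $b$. Finally, $n\delta^2/m=\lambda R^d$. For large $\lambda$, therefore,

$$\sqrt n\,\frac{\delta t}m\ge\frac1C\sqrt{\frac\lambda B}\ge e^{-\lambda(\kappa+2\eta)/4}\ge e^{-(1+\varepsilon)\gamma c^{1/\beta}/2},$$

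where the last step is (15). ∎

**Proof of Theorem 2(b).** We build a confidence band and let the estimate alternate rapidly between its two edges. Where the band covers $f$, the errors on the two edges compensate each other.

*Step 1: the band.* Choose $h$ so that $\delta=cn^{-\beta}/(1+4\eta)$, and put $r=(1+3\eta)\delta$. Take $K$ and $\mathbb B$ from Lemma 6. Set $K_x=K$ when $x+h\mathbb B\subset[0,1]^d$.

The remaining points form a boundary strip of volume $O(h)$. Fix a smooth kernel supported in $[0,1]^d$, with integral one and vanishing moments of orders $1,\dots,s_0$. In the strip, let $K_x$ be the coordinate reflection of this kernel whose support points from $x$ toward the centre of the cube. Define

$$\tilde f(x)=\frac1{nh^d}\sum_{i=1}^nK_x\Bigl(\frac{X_i-x}h\Bigr).$$

Then $|\mathrm E\tilde f(x)-f(x)|\le b_x\delta$, where $b_x=b_K$ off the strip and $b_x$ is another constant on it. Put $a_x=\sqrt\kappa\,\|K_x\|_2$. Off the strip, $a_x+b_x\le1+\eta$.

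Let $\hat g$ be $\eta$ plus the histogram on a fixed partition into congruent cubes. By equicontinuity, the partition can be chosen so that, for all $f\in\mathscr F$ and large $n$, the mean $\bar g(x)=\mathrm E\hat g(x)$ dominates $f$ on $x+h\operatorname{supp}K_x$. Define

$$\Delta(x)=\delta\Bigl(b_x+\eta+a_x\frac{1+\hat g(x)}2\Bigr),\qquad U=(\tilde f+\Delta)^+,\qquad D=(\tilde f-\Delta)^+ .$$

Since $\hat g\le C$ and $\int\hat g=1+\eta$, we have $\int\Delta\le r$ for large $n$. With

$$W(x)=|\tilde f(x)-\mathrm E\tilde f(x)|-\delta a_x\frac{1+\hat g(x)}2,$$

the failures of the band satisfy

$$(f-U)^+\le(W-\eta\delta)^+,\qquad(D-f)^+\le(W-\eta\delta)^+. \tag{19}$$

The variable $W(x)$ is the larger of two averages of i.i.d. terms, one for each sign. The terms have mean at most $-\delta a_x\sqrt{\bar g(x)}$ and are bounded by $Ch^{-d}$. Their variance is at most $(1+o(1))\bar g(x)a_x^2/(\kappa h^d)$.

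Take $t=\kappa\lambda/(\delta a_x\sqrt{\bar g(x)})$. Then $t/(nh^d)=O(\delta)$, so expanding the moment generating function gives

$$\mathrm Ee^{tW(x)}\le2\exp\{-\kappa\lambda+(1+o(1))\kappa\lambda/2\}\le q:=2e^{-(1-\eta)\kappa\lambda/2}.$$

Since $t\ge1/(C\delta)$, it follows that

$$\mathrm P\{W(x)>0\}\le q,\qquad\mathrm E\{(W(x)^+)^2\}\le C\delta^2q. \tag{20}$$

*Step 2: a proper estimate.* Put $u=\int U-1$ and $v=1-\int D$. Then $0\le u+v\le2r$. Each of $u,v$ is at most $r+\|\tilde f-f\|$. For large $\lambda$ and $n$,

$$\mathrm E\|\tilde f-f\|\le\delta\bigl(b_K+O(h)+C\lambda^{-1/2}\bigr)\le(1+2\eta)\delta .$$

By the bounded differences inequality, the observable event $\mathcal G=\{u\le2r,\ v\le2r\}$ fails with probability at most $e^{-n\delta^2/C}$. This is smaller than every power of $1/n$. Off $\mathcal G$, set $f_n\equiv1$.

On $\mathcal G$, let $\vartheta$ be the point of $[1/4,3/4]$ nearest to $1-u/(2r)$, and put

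$$u^*=\frac r{2\vartheta},\qquad v^*=\frac r{2(1-\vartheta)},\qquad U^*=U+u^*-u,\qquad D^*=\frac{1-v^*}{1-v}\,D .$$

We have $u^*\ge u$ and $v^*\ge v$. If $r/2\le u\le3r/2$, this follows from $u(2r-u)\le r^2$ and $v\le2r-u$. In the other two cases $(u^*,v^*)$ is $(2r/3,2r)$ or $(2r,2r/3)$, and the claim follows from $u,v,u+v\le2r$. Therefore

$$U^*\ge U,\qquad0\le D^*\le D,\qquad\vartheta\int U^*+(1-\vartheta)\int D^*=1 .$$

Interlace $U^*$ and $D^*$ on stripes with proportions $\vartheta$ and $1-\vartheta$, as in Lemma 2, and normalize. As the frequency of the stripes increases, the distance of this density from $f$ converges to

$$\begin{aligned}J^*&=\vartheta\|U^*-f\|+(1-\vartheta)\|D^*-f\|\\&=r+2\vartheta\int(f-U^*)^++2(1-\vartheta)\int(D^*-f)^+ .\end{aligned} \tag{21}$$

The convergence is uniform on the compact set $\mathscr F$, since the distances are 1-Lipschitz in $f$. Define $f_n$ using the first integer frequency at which the uniform discrepancy is at most $e^{-n}$. This choice uses only the data, and on $\mathcal G$,

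$$|J_n-J^*|\le e^{-n}. \tag{22}$$

By (19)–(22), $\mathrm EJ_n\le r+C\delta\sqrt q+o(\delta)$. For large $\lambda$ and $n$ this is at most $(1+4\eta)\delta$, so (3) holds.

*Step 3: the variance.* Use a prime for quantities computed with $X_1$ replaced by an independent copy $X_1'$. Let $W''$ be computed with $X_1$ replaced by a third copy. Put

$$\omega(x)=1+h^{-d}\,\mathbf 1\{\min(|x-X_1|,|x-X_1'|)\le Ch\}.$$

Then $\int\omega\le C$, and $\omega$ is independent of $W''$.

Suppose that $\mathcal G$ holds for both the original and the primed sample. Passing from one to the other changes:

- $U$ and $D$ by at most $C\omega/n$;
- $u,v,u^*,v^*$ by at most $C/n$, and $\vartheta$ by at most $C/(n\delta)$;
- $U^*$ by at most $C\omega/n$, and $D^*$ by at most $C(\omega+D)/n$.

Both $W$ and $W'$ differ from $W''$ by at most $C/(nh^d)=C\delta^2/\lambda$, which is at most $\eta\delta$ for large $n$. By (19), the integrands in the last line of (21) are at most $(W'')^+$ for both samples. In particular they vanish where $W''\le0$. Also $D\le C+(W'')^+$. Hence

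$$|J^*-J^{*\prime}|\le\frac Cn\int\Bigl(\omega\,\mathbf 1\{W''>0\}+\frac{(W'')^+}\delta\Bigr).$$

By the Cauchy–Schwarz inequality, independence and (20), the second moment of the right side is at most $Cq/n^2$.

The estimate is symmetric in the observations. The Efron–Stein inequality (see Boucheron, Lugosi and Massart 2013) therefore gives

$$n\operatorname{Var}J_n\le\frac{n^2}2\,\mathrm E(J_n-J_n')^2\le Cq+Cn^2\bigl(e^{-n\delta^2/C}+e^{-2n}\bigr).$$

The last term is $o(q)$, because $\lambda=O(\log n)$. By (14), $\kappa\lambda/2=\gamma c^{1/\beta}(1+4\eta)^{-1/\beta}$. Choosing $\eta$ small and then $c_0$ large proves (b). ∎

**Proof of Theorem 3.** (a) Choose $\varepsilon$ with $a\le(1-\varepsilon)c_*$. Then $(1+\varepsilon)\gamma c^{1/\beta}\le(1-2\beta)\log n$. The deviation of $J_n$ in Theorem 2(a) is therefore at least $n^{-1/2}n^{-(1-2\beta)/2}=n^{\beta-1}$.

(b) Steps 1 and 2 of the preceding construction require only that $c$ be large and $c=O((\log n)^\beta)$. Use that estimate, with $r_n=r$. Since $a>c_*$, we can take $\eta$ so small that $q\le n^{-(1-2\beta)-\eta}$ for large $n$.

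By (19) and (21), $J^*=r$ whenever $\mathcal G$ holds and $\sup_xW(x)\le\eta\delta$. In view of (22), it remains to show that the latter event has probability tending to one, uniformly on $\mathscr F$.

Split the unit cube into a bounded number of boxes, on each of which $K_x$ and $\hat g$ are constant. On each box, a first partial derivative of $\tilde f-\mathrm E\tilde f$ is an average of centered i.i.d. terms. These terms are bounded by $Ch^{-d-1}$ and have variance at most $Ch^{-d-2}$. By Bernstein's inequality, at any one point the derivative exceeds $\delta h^{-1}\log n$ in modulus with probability at most $2e^{-(\log n)^2/C}$.

The second derivatives are always bounded by a fixed power of $n$. A union bound over a grid of polynomial size thus shows that, with probability tending to one, $W$ has Lipschitz constant at most $C\delta h^{-1}\log n$ on every box.

Now take a net of mesh $h/(\log n)^2$ in each box. There are $n^{1-2\beta+o(1)}$ points in all. By (20), with probability tending to one, $W\le0$ at all of them. On the intersection of these two events, $\sup_xW(x)\le C\delta/\log n\le\eta\delta$ for large $n$. ∎
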